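\documentclass{siamart}
\usepackage{amsfonts,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\blam}{\boldsymbol{\lambda}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}\newcommand{\zero}{\mathbf{0}}

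\title{A Randomized Black-Box Method with $\tilde{O}(1/\sqrt{\epsilon})$ Query Complexity for Constrained Composite Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies convex programs in which the objective and every constraint function is the sum of a smooth convex function on $\R^n$ and a convex, possibly non-smooth, function that is separable across coordinates. Yu and Neely (2017) solve such programs in $O(1/\epsilon)$ iterations by treating the two parts differently. When only the sums can be observed, the standard guarantee in high dimension is the $O(1/\epsilon^2)$ bound of subgradient methods. We give a randomized algorithm that observes only the sums and finds an $\epsilon$-solution with high probability after $\tilde{O}(1/\sqrt{\epsilon})$ queries. A query returns the value and one subgradient of every function at any chosen point of $\R^n$. Bounds on the problem constants are inputs, and computation between queries is not counted. For a given aggregate smoothness constant, the dimension, the number of constraints and the Lipschitz constants enter only through logarithms. Randomization is essential, since on some classes of instances deterministic methods need exponentially more queries. For programs over a box, we also show that the best deterministic guarantee that is independent of the numbers of variables and constraints is $1/\epsilon$, up to one logarithmic factor.
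\end{abstract}

\begin{keywords}
constrained convex programs, composite convex programs, black-box methods, randomized methods, lower bounds
\end{keywords}

\begin{AMS}
90C25, 90C30, 90C60
\end{AMS}

\section{Introduction}\label{sec:intro}
In this paper, a function on $\R^n$ is called separable if it is a sum of $n$ functions of one coordinate each. We study the convex program
\begin{align}
\text{min}\quad & F(\bx)=f(\bx)+\tilde f(\bx) \label{eq:obj}\\
\text{s.t.}\quad & G_k(\bx)=g_k(\bx)+\tilde g_k(\bx)\le 0,\quad\forall k\in\{1,\ldots,m\}\label{eq:cons}\\
&\bx\in\X\label{eq:set}
\end{align}
where $\X\subseteq\R^n$ is a known closed convex set. Write $G_0=F$, $g_0=f$, $\tilde g_0=\tilde f$ and $\bG=[G_1,\ldots,G_m]\tran$. For each $k\in\{0,\ldots,m\}$, the function $g_k$ is convex and has an $L_k$-Lipschitz gradient on $\R^n$, and $\tilde g_k(\bx)=\sum_{i=1}^n\tilde g_{ki}(x_i)$ with convex $\tilde g_{ki}:\R\to\R$. This is the constrained composite convex program of Yu and Neely \cite{YN17b}, with scalar blocks and globally defined functions.

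We assume that the splitting $G_k=g_k+\tilde g_k$ exists, but \emph{neither part is available to the algorithm}. A \emph{query} at $\bx\in\R^n$ returns $G_k(\bx)$ and an arbitrary subgradient $\bs_k(\bx)\in\partial G_k(\bx)$ for every $k\in\{0,\ldots,m\}$. Convergence time is measured in queries. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

\begin{Assumption}[Basic Assumptions]\label{as:basic}
A point $\bx^0\in\X$ and constants $R>0$, $M$, $\beta$ with the following properties are known.
\begin{itemize}
\item Problem \eqref{eq:obj}-\eqref{eq:set} has an optimal solution $\bx^*$ with $\|\bx^*-\bx^0\|\le R$. We write $F^*=F(\bx^*)$.
\item If $\|\bx-\bx^0\|\le 8R$, then every subgradient of $F$ at $\bx$ has norm at most $M$, and $\|\bS\|\le\beta$ for every $m\times n$ matrix $\bS$ whose $k$-th row is in $\partial G_k(\bx)$.
\end{itemize}
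\end{Assumption}

\begin{Assumption}[Existence of Lagrange multipliers]\label{as:dual}
There is $\blam^*\ge\zero$ such that $F(\bx)+(\blam^*)\tran\bG(\bx)\ge F^*$ for all $\bx\in\X$.
\end{Assumption}

Fix a weight $\Lambda>0$, let $\Omega=\{\blam\in\R^m:\blam\ge\zero,\ \|\blam\|\le\Lambda\}$, and define
\begin{align}
P(\bx)=F(\bx)+\Lambda\|[\bG(\bx)]_+\|=\max_{\blam\in\Omega}\{F(\bx)+\blam\tran\bG(\bx)\}.\label{eq:P}
\end{align}
An \emph{$\epsilon$-solution} is a point $\bx\in\X$ with $P(\bx)\le F^*+\epsilon$. If $\Lambda\ge\|\blam^*\|+1$, such a point satisfies $F(\bx)\le F^*+\epsilon$ and $\|[\bG(\bx)]_+\|\le\epsilon$ (Lemma~\ref{lm:duality}). The only information about the splitting that our algorithms receive is one number
\[
L\ \ge\ L_0+\Lambda\|(L_1,\ldots,L_m)\|.
\]
We use the abbreviations
\[
K=2+\sqrt{LR^2/\epsilon},\qquad B=\Lambda\beta R/\epsilon,\qquad W=M+\Lambda\beta .
\]

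This paper proves three results.
\begin{enumerate}
\item Under Assumption~\ref{as:basic}, a randomized algorithm finds an $\epsilon$-solution with probability at least $1-\omega$ using
\[
O\big(K\log^{9/4}(n+m+K+WR/\epsilon+1/\omega)\big)
\]
queries (Theorem~\ref{thm:main}). Up to logarithms, this is the optimal count for smooth problems without functional constraints \cite{NY83,DG20}.
\item Suppose also that $\X$ is a box, that the bound $\beta$ holds on all of $\X$, and that $\Lambda\ge\|\blam^*\|$. Then a deterministic parallel method needs $O((K+B)\log(K+B)+\log(2+MR/\epsilon))$ queries, for all $n$ and $m$ (Corollary~\ref{cor:det}). Without functional constraints we can take $B=0$.
\item In sufficiently high dimension, every deterministic method needs a number of queries of order $B$, however small $L>0$ is. There are also classes of instances, with all parameters polynomial in $T$, on which deterministic methods need more than $T$ queries while $O(\log^{9/4}T)$ randomized queries suffice (Theorem~\ref{thm:lower}).
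\end{enumerate}

\subsection{Example Problems}
The constrained LASSO and the norm constrained portfolio problems treated in \cite{YN17b} have the form \eqref{eq:obj}-\eqref{eq:set}. In those problems the separable part is an explicit $l_1$ norm. It is hidden when a simulator reports only total costs and total marginal costs, each of which combines a smooth interaction term with per-item charges that have unknown breakpoints.

A useful splitting can be hidden even in a smooth problem. Consider a portfolio variance $\bx\tran(\mathbf{D}+\mathbf{E})\bx$, where $\mathbf{D}$ is a nonnegative diagonal matrix of asset-specific variances and $\mathbf{E}\succeq\zero$ is the common risk. Then $L_0=2\|\mathbf{E}\|$ is admissible, and $\mathbf{D}$ affects our bounds only inside logarithms. Since only the existence of a splitting is used, the bounds apply to the most favorable one.

\subsection{Subgradient Methods and Other Black-Box Methods}
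The primal-dual subgradient method \cite{NO09} and the CoMirror method \cite{BBGT10} work with the oracle above and need $O(1/\epsilon^2)$ queries. Cutting plane methods need $O(n\log(1/\epsilon))$ queries. For general Lipschitz convex functions these bounds are optimal in their respective regimes \cite{NY83}. The recent prox-level methods of Lin and Zhang \cite{LZ26a,LZ26b} exploit unknown piecewise smoothness. Their guarantees depend on the number of smooth pieces, and a single $l_1$ norm already has $2^n$ pieces. We know of no earlier black-box bound for \eqref{eq:obj}-\eqref{eq:set} that improves on $1/\epsilon^2$ without a polynomial dependence on $n$.

\subsection{Methods That Use the Splitting}
For $m=0$, accelerated proximal gradient methods attain $O(1/\sqrt\epsilon)$ from gradients of $f$ and the proximal map of $\tilde f$ \cite{BT09,Nes13}. Gradient sliding \cite{Lan16} dispenses with the proximal map, but it needs a separate oracle for each part and $O(1/\epsilon^2)$ subgradients of $\tilde f$.

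For composite constraints, Yu and Neely \cite{YN17b}, building on \cite{YN17a}, linearize each $g_k$, keep each $\tilde g_k$ exactly, and obtain $O(1/\epsilon)$ convergence with inexpensive parallel iterations. For smooth constraints and a known regularizer, Xu \cite{Xu22} obtains $\tilde O(1/\sqrt\epsilon)$ when $m=O(1)$, and Zhang and Lan \cite{ZL22} obtain the optimal $O(1/\sqrt\epsilon)$ queries for every $m$. Theorem~\ref{thm:main} reaches this last rate, up to logarithms, when the objective and all constraints contain unknown non-smooth separable terms.

\subsection{New Algorithm}
We would like to learn the slopes of all the functions $\tilde g_{ki}$ near a point $\bu$. Moving one coordinate at a time costs $n$ queries. Moving all coordinates by $r$ costs one query, but it can change $\partial_i g_k$ by $L_kr\sqrt n$, which swamps the signal. The remedy is to compare random points that have the \emph{same distribution}. By concentration of measure, the values of $\partial_ig_k$ at such points differ by only $\tilde O(L_kr)$.

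Let $\chi:\R\to[0,1]$ be the continuous $1$-periodic function that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,\frac34]$, and is linear on $[\frac14,\frac12]$ and $[\frac34,1]$. It is $4$-Lipschitz, and we apply it to vectors coordinatewise. For every $\xi\in\R$, the four numbers $\chi(\xi+l/4)$, $l\in\{0,1,2,3\}$, include a $0$ and a $1$. Algorithm~\ref{alg:model} uses this fact to place every coordinate at both ends of a dyadic interval with four queries. We write $s_{ki}$ for the $i$-th entry of $\bs_k$.

\begin{algorithm}
\caption{Separable Models at a Point $\bu$}\label{alg:model}
Let $\tau\in(0,R]$ and $J=\lceil\log_2(4R/\tau)\rceil$. Independently draw $r_0$ uniformly from $[\tau/2,\tau]$ and $\bxi$ uniformly from $[0,1]^n$. Let $r_j=2^jr_0$ for $0\le j\le J$, and let $r_{-1}=0$. For each $i$, pick $l_0(i),l_1(i)\in\{0,1,2,3\}$ with $\chi(\xi_i+l_0(i)/4)=0$ and $\chi(\xi_i+l_1(i)/4)=1$.
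\begin{itemize}
\item Query $\bu$, the two points $\bu\pm r_0\one$, and the $8J$ points
\[
\bx^{\sigma,j,l}=\bu+\sigma r_j\big[\one+\chi(\bxi+\tfrac l4\one)\big],\quad \sigma=\pm1,\ \ 0\le j<J,\ \ 0\le l\le3 .
\]
\item For each $k\in\{0,\ldots,m\}$, each $i$ and each $\sigma$, compute the slopes
\begin{align*}
a_0&=\max\{\sigma s_{ki}(\bu+r_0\one),\ \sigma s_{ki}(\bu-r_0\one)\},\\
a_{j+1}&=a_j+\big[\sigma s_{ki}(\bx^{\sigma,j,l_1(i)})-\sigma s_{ki}(\bx^{\sigma,j,l_0(i)})\big]_+,\quad 0\le j<J.
\end{align*}
Define the continuous function $V_{ki}:\R\to\R$ by $V_{ki}(0)=0$ and by giving $v\mapsto V_{ki}(\sigma v)$ the slope $a_j$ on $(r_{j-1},r_j)$ for $0\le j\le J$, and the slope $a_J$ beyond $r_J$.
\item Return $\hat G_k(\bx)=G_k(\bu)+\sum_{i=1}^nV_{ki}(x_i-u_i)$ for $k\in\{0,\ldots,m\}$, and $\hat P(\bx)=\hat G_0(\bx)+\Lambda\|[\hat\bG(\bx)]_+\|$.
\end{itemize}
\end{algorithm}

The slopes $a_j$ are nondecreasing in $j$, and the two values of $a_0$ for $\sigma=\pm1$ have a nonnegative sum. Hence every $\hat G_k$ is convex, separable and piecewise linear. Algorithm~\ref{alg:main} uses these models to approximate the steps of an accelerated proximal point method for $P$. Its subproblems are explicit convex programs, so solving them requires no queries.

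\begin{algorithm}
\caption{New Algorithm}\label{alg:main}
Let $q,\mu,T,N,\tau$ be the parameters defined in Section~\ref{sec:time}. Let $\X_R=\{\bx\in\X:\|\bx-\bx^0\|\le R\}$ and $\bx(-1)=\bx(0)=\bx^0$. For $t=1,\ldots,T$:
\begin{itemize}
\item Extrapolate via
\begin{align}
\by(t)=\bx(t-1)+\tfrac{t-2}{t+1}[\bx(t-1)-\bx(t-2)].\label{eq:momentum}
\end{align}
\item Set $\bu=\bx(t-1)$ and repeat the following $N$ times. Obtain $\hat P$ from Algorithm~\ref{alg:model} at $\bu$ with fresh randomness, and replace $\bu$ by
\begin{align}
\bu^+=\argmin_{\bx\in\X_R}\Big\{\hat P(\bx)+2qL\|\bx-\bu\|^2+\frac\mu2\|\bx-\by(t)\|^2\Big\}.\label{eq:refine}
\end{align}
\item Set $\bx(t)=\bu$.
\end{itemize}
Output $\bx(T)$.
\end{algorithm}

Several ingredients come from earlier work. The outer loop is G\"uler's method \cite{Gul92}, used with inexact steps as in \cite{SLB11,LMH15}. Piecewise linear approximation of separable functions on geometric scales goes back at least to Hochbaum and Shanthikumar \cite{HS90}. Halving an optimality gap with a model that is accurate only up to a dilation is the iterative refinement idea of \cite{AKPS19}. Random probing is a standard way to estimate the diagonal of a matrix \cite{BKS07}. The new step is Lemma~\ref{lm:model}, which shows that logarithmically many queries yield such models for all $m+1$ non-separable functions at once.

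\section{Preliminaries and Basic Analysis}
This section collects standard facts and then analyzes the two building blocks of Algorithm~\ref{alg:main}.

\subsection{Preliminaries}
For a differentiable function $g$, write $D_g(\bx,\bx')=g(\bx)-g(\bx')-\nabla g(\bx')\tran(\bx-\bx')$.

\begin{Lem}[Theorem 2.1.5 in \cite{Nes04} and Corollary 1 in \cite{YN17a}]\label{lm:standard}~
\begin{enumerate}
\item If $g$ is convex with an $\ell$-Lipschitz gradient on $\R^n$, then $0\le D_g(\bx,\bx')\le\frac\ell2\|\bx-\bx'\|^2$ and $\|\nabla g(\bx)-\nabla g(\bx')\|^2\le2\ell D_g(\bx,\bx')$.
\item If $\bz$ minimizes a $\mu$-strongly convex function $\Psi$ over a convex set, then $\Psi(\bz)\le\Psi(\bx)-\frac\mu2\|\bx-\bz\|^2$ for all $\bx$ in that set.
\end{enumerate}
\end{Lem}

\begin{Lem}[Concentration]\label{lm:conc}
Let $\bxi$ be uniform on $[0,1]^n$ and let $\phi$ be $\ell$-Lipschitz with $\ell>0$. Then $\Pr\{|\phi(\bxi)-\mathbb{E}\phi(\bxi)|>v\}\le2e^{-\pi v^2/\ell^2}$ for all $v>0$.
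\end{Lem}
\begin{proof}
An $\ell'$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $v$ with probability at most $2e^{-v^2/(2\ell'^2)}$ \cite[Theorem 5.6]{BLM13}. Applying the normal distribution function to each coordinate maps that vector to a uniform one, and this map is $1/\sqrt{2\pi}$-Lipschitz. Take $\ell'=\ell/\sqrt{2\pi}$.
\end{proof}

By \eqref{eq:P} and Assumption~\ref{as:basic}, the function $P$ is convex, and it is $W$-Lipschitz on the ball of radius $8R$ around $\bx^0$.

\subsection{Properties from Strong Duality}
\begin{Lem}\label{lm:duality}
Let Assumption~\ref{as:dual} hold with $\Lambda\ge\|\blam^*\|$. Then $P\ge F^*$ on $\X$, and every $\epsilon$-solution $\bx$ satisfies $F(\bx)\le F^*+\epsilon$ and $(\Lambda-\|\blam^*\|)\|[\bG(\bx)]_+\|\le\epsilon$. If $\Lambda\ge2\|\blam^*\|$, it also satisfies $|F(\bx)-F^*|\le\epsilon$.
\end{Lem}
\begin{proof}
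By Assumption~\ref{as:dual} and the Cauchy-Schwarz inequality, $F(\bx)\ge F^*-\|\blam^*\|\|[\bG(\bx)]_+\|$ on $\X$. Together with \eqref{eq:P}, this gives the first three claims. The last claim follows from them because $\|\blam^*\|\le\Lambda-\|\blam^*\|$.
\end{proof}

\subsection{Properties of Inexact Accelerated Proximal Steps}
The next lemma is a variant of the error analysis in \cite{SLB11}. We prove it in the form needed here.

\begin{Lem}\label{lm:outer}
Let $h:\R^n\to\R$ be convex, let $\mathcal{Y}\ni\bx^0$ be closed and convex, and let $\bu^*$ minimize $h$ over $\mathcal{Y}$ with $\|\bu^*-\bx^0\|\le R$. Let $\mu>0$ and $\bx(-1)=\bx(0)=\bx^0$. Define $\by(t)$ by \eqref{eq:momentum} and let
\[
\bz(t)=\argmin_{\bx\in\mathcal{Y}}\big\{h(\bx)+\tfrac\mu2\|\bx-\by(t)\|^2\big\}.
\]
If $\|\bx(t)-\bz(t)\|\le R/T^2$ for $1\le t\le T$, then $\|\bz(t)-\bu^*\|\le2R$ for all these $t$, and $h(\bz(T))-h(\bu^*)\le8\mu R^2/(T+1)^2$.
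\end{Lem}
\begin{proof}
Let $\bz(0)=\bx^0$, $\theta_t=2/(t+1)$, $\Delta_t=h(\bz(t))-h(\bu^*)\ge0$, and
\[
\ba(t)=\frac{\by(t)-(1-\theta_t)\bz(t-1)}{\theta_t},\qquad
\bb(t)=\frac{\bz(t)-(1-\theta_t)\bz(t-1)}{\theta_t}.
\]
Applying part (2) of Lemma~\ref{lm:standard} at the point $(1-\theta_t)\bz(t-1)+\theta_t\bu^*$ and using the convexity of $h$ yields
\[
\Delta_t\le(1-\theta_t)\Delta_{t-1}+\frac{\mu\theta_t^2}{2}\big[\|\bu^*-\ba(t)\|^2-\|\bu^*-\bb(t)\|^2\big].
\]
Define $E_t=[2\Delta_t/(\mu\theta_t^2)+\|\bu^*-\bb(t)\|^2]^{1/2}$. Since $\theta_1=1$ and $\ba(1)=\bx^0$, we have $E_1\le R$. For $t\ge2$,
\begin{align*}
E_t\overset{(a)}{\le}\Big[\frac{2\Delta_{t-1}}{\mu\theta_{t-1}^2}+\|\bu^*-\ba(t)\|^2\Big]^{1/2}
&\overset{(b)}{\le}E_{t-1}+\|\ba(t)-\bb(t-1)\|\\
&\overset{(c)}{\le}E_{t-1}+\frac{3(t-1)R}{2T^2},
\end{align*}
where (a) follows from $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$; (b) is the triangle inequality; and (c) follows from the identity
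\[
\ba(t)-\bb(t-1)=\tfrac{2t-1}{2}[\bx(t-1)-\bz(t-1)]-\tfrac{t-2}{2}[\bx(t-2)-\bz(t-2)].
\]
Summing gives $E_t\le2R$ for $t\le T$, which is the bound on $\Delta_T$. Each $\bz(t)$ is a convex combination of $\bb(1),\ldots,\bb(t)$, which gives the distance bound.
\end{proof}

\subsection{Properties of the Separable Models}
Let $M_0=M$ and $M_k=\beta$ for $k\ge1$.

\begin{Lem}\label{lm:model}
Let Assumption~\ref{as:basic} hold, let $\|\bu-\bx^0\|\le R$, and let $q\ge1$. With probability at least $1-16Jn(m+1)e^{-q^2/21}$, the output of Algorithm~\ref{alg:model} satisfies
\begin{align}
\hat G_k(\bx)&\ge G_k(\bx)-2qL_k\|\bx-\bu\|^2-\eta_k,\label{eq:model-low}\\
\hat G_k(\bx)&\le\tfrac12[G_k(\bu)+G_k(2\bx-\bu)]+qL_k\|\bx-\bu\|^2+\eta_k\label{eq:model-up}
\end{align}
simultaneously for all $k\in\{0,\ldots,m\}$ and all $\bx$ with $\|\bx-\bu\|\le2R$, where $\eta_k=n\tau(2L_kR+M_k)$.
\end{Lem}
\begin{proof}
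\emph{Step 1: the good event.} A convex function of one variable has at most countably many points of non-differentiability. So, almost surely, every $\tilde g_{ki}$ is differentiable at $u_i\pm r_j$ for $0\le j\le J$. Condition on such an $r_0$.

As a function of $\bxi$, the number $\partial_ig_k(\bx^{\sigma,j,l})$ is $4L_kr_j$-Lipschitz. Its mean does not depend on $l$, because $\chi$ is $1$-periodic and $\bxi$ is uniform. By Lemma~\ref{lm:conc}, it deviates from this mean by more than $qL_kr_j/2$ with probability at most $2e^{-\pi q^2/64}\le2e^{-q^2/21}$. (If $L_k=0$, it is constant.) There are $8Jn(m+1)$ choices of $(k,i,\sigma,j,l)$. Hence, with the stated probability,
\begin{align}
|\partial_ig_k(\bx^{\sigma,j,l})-\partial_ig_k(\bx^{\sigma,j,l'})|\le qL_kr_j\qquad\text{for all }k,i,\sigma,j,l,l'.\label{eq:good}
\end{align}
Assume \eqref{eq:good} from now on.

\emph{Step 2: the slopes.} Fix $k,i,\sigma$ and define the convex function
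\[
\phi(v)=\sigma v\,\partial_ig_k(\bu)+\tilde g_{ki}(u_i+\sigma v)-\tilde g_{ki}(u_i),\qquad v\ge0 .
\]
Whenever $\tilde g_{ki}$ is differentiable at $x_i$, we have $s_{ki}(\bx)=\partial_ig_k(\bx)+\tilde g_{ki}'(x_i)$. Thus the two numbers $\sigma s_{ki}(\bu\pm r_0\one)$ are within $L_k\tau\sqrt n$ of $\sigma[\partial_ig_k(\bu)+\tilde g'_{ki}(u_i\pm r_0)]$. The larger of the latter two numbers is $\phi'(r_0)$, so $|a_0-\phi'(r_0)|\le L_k\tau\sqrt n$.

The $i$-th coordinates of $\bx^{\sigma,j,l_0(i)}$ and $\bx^{\sigma,j,l_1(i)}$ are $u_i+\sigma r_j$ and $u_i+\sigma r_{j+1}$. By \eqref{eq:good}, the difference in the definition of $a_{j+1}$ is within $qL_kr_j$ of $\phi'(r_{j+1})-\phi'(r_j)$. This last quantity is nonnegative, so taking the positive part does not increase the error. Summing over the scales gives
\begin{align}
|a_j-\phi'(r_j)|\le L_k\tau\sqrt n+qL_k(r_j-r_0),\qquad0\le j\le J.\label{eq:slopes}
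\end{align}

\emph{Step 3: integration.} For almost every $v\in(r_{j-1},r_j)$, we have $r_j-r_0\le2v$ and
\begin{align}
\phi'(v)\le\phi'(r_j)\le\phi'(2v)+2M_k\,1_{\{v<r_0/2\}}.\label{eq:dilate}
\end{align}
For $v\ge r_0/2$, this holds because $v\le r_j\le2v$. For $v<r_0/2$, we have $j=0$. Since $g_k$ is convex, the increase of $\phi'$ on $(0,r_0]$ is at most the increase of the derivative of $G_k$ along the same coordinate segment, and that is at most $2M_k$. Integrating \eqref{eq:slopes} and \eqref{eq:dilate} shows that, for $0\le v\le r_J$,
\begin{align}
\phi(v)-\rho(v)\le V_{ki}(\sigma v)\le\tfrac12\phi(2v)+M_k\tau+\rho(v),\label{eq:scalar}
\end{align}
where $\rho(v)=L_k\tau\sqrt n\,v+qL_kv^2$.

\emph{Step 4: summation.} Since $r_J\ge2R$, we may apply \eqref{eq:scalar} with $\sigma v=x_i-u_i$ and sum over $i$. Let $H(\bx)=G_k(\bx)-D_{g_k}(\bx,\bu)$. The terms $\phi(v)$ add up to $H(\bx)-G_k(\bu)$, and the terms $\phi(2v)$ add up to $H(2\bx-\bu)-G_k(\bu)$. The terms $\rho(v)$ add up to at most $2n\tau L_kR+qL_k\|\bx-\bu\|^2$, because $\sum_i|x_i-u_i|\le2R\sqrt n$. Finally, Lemma~\ref{lm:standard} gives $H(\bx)\ge G_k(\bx)-\frac{L_k}2\|\bx-\bu\|^2$ and $H(2\bx-\bu)\le G_k(2\bx-\bu)$. As $q\ge1$, this proves \eqref{eq:model-low} and \eqref{eq:model-up}.
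\end{proof}

\begin{Cor}\label{cor:model}
Let $\eta=n(m+1)\tau(2LR+W)$. On the event of Lemma~\ref{lm:model}, every $\bx$ with $\|\bx-\bu\|\le2R$ satisfies
\[
P(\bx)-2qL\|\bx-\bu\|^2-\eta\le\hat P(\bx)\le\tfrac12[P(\bu)+P(2\bx-\bu)]+qL\|\bx-\bu\|^2+\eta .
\]
\end{Cor}
\begin{proof}
For $\blam\in\Omega$ and $\lambda_0=1$, we have $\sum_{k=0}^m\lambda_kL_k\le L$ and $\sum_{k=0}^m\lambda_k\eta_k\le\eta$. Multiply \eqref{eq:model-low} and \eqref{eq:model-up} by $\lambda_k$, sum over $k$, and maximize over $\blam\in\Omega$.
\end{proof}

\section{Convergence Time Analysis of Algorithm~\ref{alg:main}}\label{sec:time}
Fix $\epsilon>0$ and $\omega\in(0,1)$. For a positive integer $q$, define
\begin{gather*}
\mu=6qL+\frac{\epsilon}{R^2},\qquad T=\big\lceil4R\sqrt{\mu/\epsilon}\,\big\rceil,\qquad\delta=\frac{R}{T^2+2WR/\epsilon},\\
N=\Big\lceil\log_2\frac{8R(\mu R+W)}{\mu\delta^2}\Big\rceil,\qquad\tau=\frac{\mu\delta^2}{16n(m+1)(\mu R+W)}.
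\end{gather*}
These choices give $\tau\le R$ and $\eta\le\mu\delta^2/16$. Algorithm~\ref{alg:main} uses the smallest $q$ for which
\begin{align}
16\,TNJ\,n(m+1)\,e^{-q^2/21}\le\omega.\label{eq:q}
\end{align}

The next lemma shows that each inner step halves the gap in the proximal subproblem.

\begin{Lem}\label{lm:refine}
Let $\Psi(\bx)=P(\bx)+\frac\mu2\|\bx-\by(t)\|^2$, and let $\bz$ minimize $\Psi$ over $\X_R$. If $\bu\in\X_R$ and the event of Lemma~\ref{lm:model} holds, then the point $\bu^+$ in \eqref{eq:refine} satisfies
\[
\Psi(\bu^+)-\Psi(\bz)\le\tfrac12[\Psi(\bu)-\Psi(\bz)]+2\eta.
\]
\end{Lem}
\begin{proof}
Let $\bc=(\bu+\bz)/2\in\X_R$. Then
\begin{align*}
\Psi(\bu^+)&\overset{(a)}{\le}\hat P(\bu^+)+2qL\|\bu^+-\bu\|^2+\tfrac\mu2\|\bu^+-\by(t)\|^2+\eta\\
&\overset{(b)}{\le}\hat P(\bc)+2qL\|\bc-\bu\|^2+\tfrac\mu2\|\bc-\by(t)\|^2+\eta\\
&\overset{(c)}{\le}\tfrac12[P(\bu)+P(\bz)]+\tfrac{3qL}4\|\bz-\bu\|^2+\tfrac\mu2\|\bc-\by(t)\|^2+2\eta\\
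&\overset{(d)}{=}\tfrac12[\Psi(\bu)+\Psi(\bz)]+\big(\tfrac{3qL}4-\tfrac\mu8\big)\|\bz-\bu\|^2+2\eta,
\end{align*}
where (a) and (c) follow from Corollary~\ref{cor:model} and $2\bc-\bu=\bz$; (b) follows from \eqref{eq:refine}; and (d) is the parallelogram law. The lemma follows because $\mu\ge6qL$.
\end{proof}

\begin{Thm}\label{thm:main}
Consider convex program \eqref{eq:obj}-\eqref{eq:set} under Assumption~\ref{as:basic}. With probability at least $1-\omega$, Algorithm~\ref{alg:main} outputs a point $\bx(T)\in\X$ such that
\[
F(\bx(T))+\Lambda\|[\bG(\bx(T))]_+\|\le F^*+\epsilon .
\]
It always makes $O(K\log^{9/4}Z)$ queries, where $K=2+\sqrt{LR^2/\epsilon}$, $Z=n+m+K+WR/\epsilon+1/\omega$, and the implied constant is absolute.
\end{Thm}
\begin{proof}
Algorithm~\ref{alg:model} is called $TN$ times, each time at a point of $\X_R$ that is fixed before the new randomness is drawn. By Lemma~\ref{lm:model}, \eqref{eq:q} and the union bound, the good event holds in all calls with probability at least $1-\omega$. Assume that it does.

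Fix $t$, and let $\Psi$ and $\bz=\bz(t)$ be as in Lemma~\ref{lm:refine}. Since $\X_R$ has diameter at most $2R$, we have $\|\bx(t-1)-\by(t)\|\le2R$ and hence $\Psi(\bx(t-1))-\Psi(\bz(t))\le2WR+2\mu R^2$. By Lemma~\ref{lm:standard} and $N$ applications of Lemma~\ref{lm:refine},
\[
\tfrac\mu2\|\bx(t)-\bz(t)\|^2\le\Psi(\bx(t))-\Psi(\bz(t))\le2^{-N}\cdot2R(W+\mu R)+4\eta\le\tfrac\mu2\delta^2 .
\]
Thus $\|\bx(t)-\bz(t)\|\le\delta\le R/T^2$, and Lemma~\ref{lm:outer} applies with $h=P$ and $\mathcal{Y}=\X_R$. Since $\min_{\X_R}P\le P(\bx^*)=F^*$, we obtain
\[
P(\bx(T))\le P(\bz(T))+W\delta\le F^*+\frac{8\mu R^2}{(T+1)^2}+\frac\epsilon2\le F^*+\epsilon .
\]

It remains to count queries. We have $1\le\mu R^2/\epsilon\le6qK^2$ and $(\mu R+W)/(\mu R)\le Z$. Hence $T=O(\sqrt qK)$, $R/\delta=O(qZ^2)$, and both $N$ and $J$ are $O(\log(qZ))$. The left side of \eqref{eq:q} is therefore at most $(qZ)^{O(1)}e^{-q^2/21}$. So the required $q$ exists, and $q=O(\sqrt{\log Z})$. The number of queries is $TN(8J+3)=O(K\log^{9/4}Z)$.
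\end{proof}

If every $g_k$ with $k\ge1$ is linear, as in the constrained LASSO, we can take $L=L_0$. The weight $\Lambda$ then appears only inside the logarithm, so a very loose bound on $\|\blam^*\|$ is enough.

\section{Convergence Time of Deterministic Methods}
This section shows what can and cannot be done without randomization. Throughout, $\X=\prod_{i=1}^n\X_i$ is a box, that is, a product of closed and possibly unbounded intervals. The projection onto $\X$ is denoted by $\mathcal{P}_\X$.

\subsection{A Parallel Bisection Method}
The method needs only the following property, which does not mention a splitting.

\begin{Def}[Cross-Smooth Functions]
A convex function $h:\R^n\to\R$ is cross-smooth on $\X$ with modulus $L_h$ if, for all $\bx,\bx'\in\X$, $\bs\in\partial h(\bx)$ and $\bs'\in\partial h(\bx')$, there is $\be\ge\zero$ with $\|\be\|\le L_h\|\bx-\bx'\|$ such that $\sgn(x_i-x_i')(s_i-s_i')\ge-e_i$ for all $i$.
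\end{Def}

Each $G_k$ is cross-smooth with modulus $L_k$, as one sees by taking $e_i=|\partial_ig_k(\bx)-\partial_ig_k(\bx')|$. A convex $C^2$ function is cross-smooth with modulus $L_h$ if the off-diagonal part of its Hessian has norm at most $L_h$ on $\X$. This follows by integrating the Hessian along the segment from $\bx'$ to $\bx$.

Fix $\mu>0$ with $\mu\ge16L_h$ and a center $\by$. Let $\bz$ minimize $h(\bx)+\frac\mu2\|\bx-\by\|^2$ over $\X$. To \emph{probe} $\bx\in\R^n$ means to obtain some $\bs\in\partial h(\mathcal{P}_\X[\bx])$ and set
\[
v_i(\bx)=\begin{cases}-\infty,&x_i<\inf\X_i,\\ s_i/\mu+x_i-y_i,&x_i\in\X_i,\\ +\infty,&x_i>\sup\X_i.\end{cases}
\]
For any two probes, there is $\be(\bx,\bx')=\be(\bx',\bx)\ge\zero$ of norm at most $\|\bx-\bx'\|/16$ such that
\begin{align}
x_i'<x_i\quad\Longrightarrow\quad v_i(\bx')\le v_i(\bx)-(x_i-x_i')+e_i(\bx,\bx').\label{eq:compare}
\end{align}
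Indeed, this follows from cross-smoothness if $x_i,x_i'\in\X_i$. Otherwise the left side is $-\infty$ or the right side is $+\infty$.

A \emph{bracket} is a pair of probed points $\ba,\bb$ with $a_i<b_i$, $a_i\le\sup\X_i$ and $b_i\ge\inf\X_i$ for all $i$. Its midpoint, width, defect and potential are
\[
\bc=\tfrac12(\ba+\bb),\quad\bw=\bb-\ba,\quad p_i=\max\{0,v_i(\ba),-v_i(\bb)\},\quad\Phi=\tfrac58\|\bw\|+\|\bp\|.
\]
All of these are finite. Algorithm~\ref{alg:bisect} bisects all coordinates at once and widens each interval by its defect. Shrinking and growing one step size per coordinate recalls Rprop \cite{RB93}. Contraction under weak coupling also underlies the decoupled method of \cite{ZYRCS25}, which counts communication rounds and freezes the other players during local steps. Here all coordinates share each query.

\begin{algorithm}
\caption{One Step of Parallel Bisection}\label{alg:bisect}
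Given a bracket $(\ba,\bb)$, probe its midpoint $\bc$. For each $i$ in parallel:
\begin{itemize}
\item If $v_i(\bc)\le0$, set $a_i'=c_i-w_i/16$ and $b_i'=b_i+p_i+w_i/16$.
\item If $v_i(\bc)>0$, set $a_i'=a_i-p_i-w_i/16$ and $b_i'=c_i+w_i/16$.
\end{itemize}
Probe $\ba'$ and $\bb'$, and return $(\ba',\bb')$.
\end{algorithm}

\begin{Lem}\label{lm:bisect}~
\begin{enumerate}
\item Algorithm~\ref{alg:bisect} returns a bracket with potential $\Phi'\le\frac34\Phi$.
\item Every bracket satisfies $\|\mathcal{P}_\X[\bc]-\bz\|\le2\Phi$.
\item Changing the center from $\by$ to $\by'$, while keeping the stored subgradients, increases $\Phi$ by at most $\|\by-\by'\|$.
\end{enumerate}
\end{Lem}
\begin{proof}~
\begin{enumerate}
\item If $v_i(\bc)\le0$ then $c_i\le\sup\X_i$, and if $v_i(\bc)>0$ then $c_i\ge\inf\X_i$. So $(\ba',\bb')$ is a bracket. Its width is $\bw'=\frac58\bw+\bp$, so $\|\bw'\|\le\Phi$. If $v_i(\bc)\le0$, then \eqref{eq:compare} gives
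\[
v_i(\ba')\le e_i(\ba',\bc),\qquad-v_i(\bb')\le-v_i(\bb)-p_i+e_i(\bb',\bb)\le e_i(\bb',\bb).
\]
If $v_i(\bc)>0$, then likewise $v_i(\ba')\le e_i(\ba',\ba)$ and $-v_i(\bb')\le e_i(\bb',\bc)$. Thus $p_i'$ is at most the largest $i$-th entry of four error vectors. In each of the four pairs, the two points differ by at most $w_i'$ in every coordinate $i$. Hence $\|\bp'\|\le\sqrt4\,\|\bw'\|/16$, and $\Phi'\le(\frac58+\frac18)\|\bw'\|\le\frac34\Phi$.
\item By optimality, some subgradient at $\bz$ gives $v_i(\bz)\ge0$ whenever $z_i<\sup\X_i$, and $v_i(\bz)\le0$ whenever $z_i>\inf\X_i$. If $z_i<a_i$, then \eqref{eq:compare} gives $a_i-z_i\le p_i+e_i(\ba,\bz)$. If $z_i>b_i$, it gives $z_i-b_i\le p_i+e_i(\bb,\bz)$. Therefore
\begin{align*}
\|\bc-\bz\|&\le\tfrac12\|\bw\|+\|\bp\|+\tfrac1{16}\big(\|\ba-\bz\|+\|\bb-\bz\|\big)\\
&\le\tfrac9{16}\|\bw\|+\|\bp\|+\tfrac18\|\bc-\bz\|.
\end{align*}
So $\|\bc-\bz\|\le\frac87\Phi$, and projecting onto $\X$ does not increase the distance to $\bz$.
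\item Every finite $v_i$ changes by $y_i-y_i'$.
\end{enumerate}
\end{proof}

\begin{Thm}\label{thm:cross}
Let $h$ be cross-smooth with modulus $L_h$ on a box $\X$. Suppose that $h$ has a minimizer over $\X$ within distance $R$ of $\bx^0\in\X$, and that its subgradients have norm at most $M_h$ within distance $4R$ of $\bx^0$. Given these constants, a deterministic method finds $\bx\in\X$ with $h(\bx)\le\min_\X h+\epsilon$ using
\[
O\big(K_h\log K_h+\log(2+M_hR/\epsilon)\big),\qquad K_h=2+\sqrt{L_hR^2/\epsilon},
\]
subgradients of $h$. It uses $O(n)$ memory and $O(n)$ arithmetic operations per subgradient.
\end{Thm}
\begin{proof}
Let $\mu=16L_h+\epsilon/R^2$ and $T=\lceil4R\sqrt{\mu/\epsilon}\,\rceil=O(K_h)$. Let $\delta_t=R/T^2$ for $t<T$ and $\delta_T=R/(T^2+2M_hR/\epsilon)$. Start from the bracket $\bx^0\mp\frac{R}{2\sqrt n}\one$. For the center $\by(1)=\bx^0$, its potential is at most $R+2M_h/\mu\le R(1+2M_hR/\epsilon)$.

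At iteration $t$, keep the current bracket and move the center to the point $\by(t)$ of \eqref{eq:momentum}. Run Algorithm~\ref{alg:bisect} until $\Phi\le\delta_t/2$, and set $\bx(t)=\mathcal{P}_\X[\bc]$. By Lemmas~\ref{lm:bisect} and~\ref{lm:outer}, we have $\|\bx(t)-\bx^0\|\le4R$ for all $t$, and
\[
h(\bx(T))\le h(\bz(T))+M_h\delta_T\le\min_\X h+\epsilon .
\]
It also follows that $\|\by(t)-\bx^0\|\le12R$. By part (3) of Lemma~\ref{lm:bisect}, every iteration after the first starts with $\Phi\le25R$. By part (1), every iteration therefore takes $O(\log K_h)$ steps, and the first and the last take $O(\log(2+M_hR/\epsilon))$ additional steps. Each step makes three probes.
\end{proof}

To handle constraints, we smooth the outer maximum in \eqref{eq:P} as in \cite{Nes05}. The resulting function is still non-smooth, but it is cross-smooth.

\begin{Cor}\label{cor:det}
Consider convex program \eqref{eq:obj}-\eqref{eq:set} over a box under Assumptions~\ref{as:basic} and~\ref{as:dual}. Suppose that $\Lambda\ge\|\blam^*\|$ and that the bound $\|\bS\|\le\beta$ holds on all of $\X$. Then a deterministic method finds an $\epsilon$-solution with
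\[
O\big((K+B)\log(K+B)+\log(2+MR/\epsilon)\big)
\]
queries, where $B=\Lambda\beta R/\epsilon$. From each query it uses only $\bG(\bx)$ and one subgradient of the Lagrangian.
\end{Cor}
\begin{proof}
Define
\[
h(\bx)=F(\bx)+\max_{\blam\in\Omega}\Big\{\blam\tran\bG(\bx)-\frac{\epsilon\|\blam\|^2}{4\Lambda^2}\Big\}+\frac{\epsilon}{4R^2}\|\bx-\bx^0\|^2 .
\]
The maximizer $\blam(\bx)$ is the projection of $2\Lambda^2\bG(\bx)/\epsilon$ onto $\Omega$. Since $\bG$ is $\beta$-Lipschitz on $\X$, the map $\blam(\bx)$ is $2\Lambda^2\beta/\epsilon$-Lipschitz there. By the chain rule for directional derivatives, every subgradient of $h$ at $\bx$ has the form $\bs_0+\bS\tran\blam(\bx)+\frac{\epsilon}{2R^2}(\bx-\bx^0)$, with $\bs_0\in\partial F(\bx)$ and $\bS$ as in Assumption~\ref{as:basic}. The difference of two subgradients at $\bx,\bx'\in\X$ is thus
\[
\Big[\bs_0-\bs_0'+(\bS-\bS')\tran\blam(\bx)+\frac{\epsilon}{2R^2}(\bx-\bx')\Big]+(\bS')\tran[\blam(\bx)-\blam(\bx')].
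\]
The first bracket is a difference of subgradients of one smooth plus separable function, which is cross-smooth with modulus $L$. The last term has norm at most $(2\Lambda^2\beta^2/\epsilon)\|\bx-\bx'\|$. So $h$ is cross-smooth with modulus $L_h=L+2\Lambda^2\beta^2/\epsilon$.

Next, $h(\bx)\ge P(\bx)-\frac\epsilon4+\frac{\epsilon}{4R^2}\|\bx-\bx^0\|^2$ and $h(\bx^*)\le F^*+\frac\epsilon4$. Since $P\ge F^*$ on $\X$ by Lemma~\ref{lm:duality}, the minimizer of $h$ over $\X$ is within $\sqrt2R$ of $\bx^0$. Apply Theorem~\ref{thm:cross} with radius $2R$, accuracy $\epsilon/2$ and $M_h=W+4\epsilon/R$. Then $K_h=O(K+B)$, and the output satisfies $P(\bx)\le h(\bx)+\epsilon/4\le F^*+\epsilon$.
\end{proof}

\subsection{A Lower Bound}
Ouyang and Xu \cite{OX21} prove a lower bound of order $1/\epsilon$ for linear constraints that are accessed through matrix-vector products. That bound does not apply here, since one of our queries reveals all linear constraints. The obstacle below is the hidden splitting. If the splitting were known and $LR^2\le\epsilon$, then linearizing every $g_k$ at $\bx^0$ would change $P$ by at most $\epsilon/2$ on $\X_R$, and a single query would suffice.

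In the next theorem, a deterministic method is given $n,m,\X,\bx^0,R,M,\beta,\Lambda,L$ and $\epsilon$. It may query anywhere in $\R^n$ and compute without limit. The instances satisfy Assumptions~\ref{as:basic} and~\ref{as:dual} with $2\|\blam^*\|\le\Lambda$, and the bounds $M$ and $\beta$ hold on all of $\R^n$.

\begin{Thm}\label{thm:lower}
Let $T\ge2$ be an integer.
\begin{enumerate}
\item Let $R,\beta,\Lambda,L>0$ be arbitrary, let $M=\Lambda\beta$, and let $\epsilon<\frac{\Lambda\beta R}{72(T+1)}$. There are $n$, $m$ (at least exponential in $T$) and a box $\X$ such that no deterministic method finds an $\epsilon$-solution of every instance with $T$ queries.
\item There are parameters $n,m,R,M,\beta,\Lambda\le T^{O(1)}$, with $L=1/R^2$ and $\epsilon=1$, and a box $\X$ for which the same conclusion holds. On every instance with these parameters, Algorithm~\ref{alg:main} succeeds with probability at least $0.99$ using $O(\log^{9/4}T)$ queries.
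\end{enumerate}
\end{Thm}

The hard instances contain a chain of constraints, each of which bounds one variable by the next. A smooth function hides each link from all earlier queries, so the chain is revealed one link at a time. Let $\nu=T+1$ and $R_0=5\nu^{3/2}$. For a number $0<\kappa\le1/(R_0+2)$, define
\[
\ell=\frac{\kappa}{\nu R_0^2},\qquad C=\frac{12\nu^2}{\ell},\qquad Q=\lceil C^2\rceil\ge\frac{4C}{\ell}.
\]
Let $\psi(v)$ equal $0$ for $v\le0$, $v^2/2$ for $0\le v\le1$, and $v-\frac12$ for $v\ge1$.

\begin{Lem}\label{lm:mask}
Let $I$ be a set of at least $Q$ coordinates and let $b(\bx)=\frac{C}{|I|}\sum_{i\in I}\psi(x_i)$. Let $\mathcal{Z}\subset\R^n$ have at most $\nu$ points and contain $\zero$. Then there are $i\in I$ and a convex function $\gamma$ with an $\ell$-Lipschitz gradient such that:
\begin{enumerate}
\item $\psi(x_i)+\gamma(\bx)$ and $b(\bx)$ have the same values and gradients on $\mathcal{Z}$;
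\item $0\le\gamma(\bx)\le\frac\ell2\|\bx\|^2$ and $0\le b(\bx)\le\frac\ell2\|\bx\|^2$ for all $\bx$;
\item every gradient of $\psi(x_i)+\gamma(\bx)$ is the sum of a vector supported on $\{i\}$ with norm at most $1$ and a vector supported on $I$ with norm at most $C/\sqrt{|I|}$.
\end{enumerate}
\end{Lem}
\begin{proof}
Write $\psi_i(\bx)=\psi(x_i)$. For an ordered pair of points in $\mathcal{Z}$ with $D_b>0$, the average of $D_{\psi_i}/D_b$ over $i\in I$ is $1/C$. For a pair with $D_b=0$, every $D_{\psi_i}$ vanishes. There are at most $\nu^2$ pairs, so some $i$ satisfies $D_{\psi_i}\le\frac{\nu^2}{C}D_b=\frac{\ell}{12}D_b$ on all of them. Let $\varphi=b-\psi_i$. The gradients of $b$ and $\psi_i$ are Lipschitz with constants $\ell/4$ and $1$. By Lemma~\ref{lm:standard} and $\ell\le1$, all $\bz,\bz'\in\mathcal{Z}$ satisfy
\begin{align}
\frac{\|\nabla\varphi(\bz)-\nabla\varphi(\bz')\|^2}{2\ell}\le\frac{\ell D_b(\bz,\bz')+4D_{\psi_i}(\bz,\bz')}{2\ell}\le\frac23D_b(\bz,\bz')\le D_\varphi(\bz,\bz').\label{eq:interp}
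\end{align}
This is the smooth convex interpolation condition of \cite{THG17}. To control the gradients, we use the explicit interpolant
\begin{align*}
\gamma(\bx)&=\min_{\bu}\big\{A(\bu)+\tfrac\ell2\|\bu-\bx\|^2\big\},\\
A(\bu)&=\max_{\bz\in\mathcal{Z}}\big\{\varphi(\bz)+\nabla\varphi(\bz)\tran(\bu-\bz)+\tfrac1{2\ell}\|\nabla\varphi(\bz)\|^2\big\}.
\end{align*}
As a Moreau envelope, $\gamma$ is convex and has an $\ell$-Lipschitz gradient. Its gradients are subgradients of $A$, so they lie in the convex hull of the vectors $\nabla\varphi(\bz)$, $\bz\in\mathcal{Z}$. This gives (3), because $0\le\psi'\le1$ and $\|\nabla b\|\le C/\sqrt{|I|}$.

By \eqref{eq:interp}, the piece indexed by $\bz$ attains the maximum in $A$ at $\bu=\bz-\nabla\varphi(\bz)/\ell$. This $\bu$ is therefore the minimizer for $\bx=\bz$. Hence $\gamma(\bz)=\varphi(\bz)$ and $\nabla\gamma(\bz)=\nabla\varphi(\bz)$, which is (1). In particular, $\gamma$, $b$ and their gradients vanish at $\zero$, and (2) follows from Lemma~\ref{lm:standard}.
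\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instances.} Take disjoint index sets $I_0=\{i_0\},I_1,\ldots,I_T,I_\nu=\{i_\nu\}$ with $|I_t|\ge Q$ for $1\le t\le T$. Variables are indexed by $I_0\cup\cdots\cup I_T$ and constraints by $I_1\cup\cdots\cup I_\nu$. We use the convention $x_{i_\nu}=0$. Let
\[
\X=[0,5\nu]^n,\qquad\bx^0=\zero,\qquad F(\bx)=-x_{i_0}+\kappa\sqrt{1+\|\bx\|^2}.
\]
Let $b_0=\gamma_0=0$, and for $1\le t\le T$ let $b_t$ be the function $b$ of Lemma~\ref{lm:mask} for $I=I_t$. Constraint $j\in I_t$ has one of two forms:
\begin{align*}
\text{idle:}\quad&G_j(\bx)=b_{t-1}(\bx)-x_j-2,\\
\text{linked:}\quad&G_j(\bx)=\psi(x_{i_{t-1}})+\gamma_{t-1}(\bx)-x_j-2.
\end{align*}

Initially all constraints are idle. When the method makes its $t$-th query, apply Lemma~\ref{lm:mask} to $I_t$, with $\mathcal{Z}$ consisting of $\zero$ and the first $t$ query points. Call the resulting index and function $i_t$ and $\gamma_t$. Make constraint $i_t$ linked, and answer according to the current instance. This does not contradict earlier answers, because by the choice of $i_{t-1}$ and $\gamma_{t-1}$ the two forms agree to first order at the first $t-1$ queries.

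After $T$ queries, both forms of constraint $i_\nu$ are consistent with all answers. Call the instance \emph{open} if $i_\nu$ is idle and \emph{closed} if it is linked. The method returns the same point for both.

\emph{Step 2: solutions and multipliers.} Let $U=5\nu$ for the open instance and $U=5\nu/2$ for the closed one. Every feasible point satisfies $x_{i_0}\le U$. For the closed instance, this holds because $\psi(v)\ge v-\frac12$ and $\gamma_{t-1}\ge0$ force $x_{i_{t-1}}\le x_{i_t}+\frac52$ for $1\le t\le\nu$.

Let $\zeta=\ell R_0^2/2=\kappa/(2\nu)\le\frac12$. For $\bd\in\R^m$ with $\bd\ge\zero$ and $\|\bd\|\le1$, define a point $\bx^{\bd}\in\X$ supported on $\{i_0,\ldots,i_T\}$ as follows. In the open instance, all these coordinates equal $5\nu$. In the closed instance,
\[
x^{\bd}_{i_{t-1}}=x^{\bd}_{i_t}+\tfrac52-\zeta-d_{i_t},\qquad t=\nu,\ldots,1 .
\]
In both cases the nonzero coordinates are at least $1$ and $\|\bx^{\bd}\|\le R_0$. So all $b_t$ and $\gamma_t$ are at most $\zeta$ at $\bx^{\bd}$, and substitution gives $\bG(\bx^{\bd})\le-\bd$. In particular, Slater's condition holds. As $\X$ is compact, an optimal solution $\bx^*$ and a multiplier $\blam^*$ exist. Since $x^{\bd}_{i_0}\ge U-\kappa-\sqrt\nu\|\bd\|$,
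\[
-U+\kappa\|\bx^*\|\le F^*\le F(\bx^{\bd})-(\blam^*)\tran\bd\le-U+\kappa(R_0+2)+\sqrt\nu\|\bd\|-(\blam^*)\tran\bd .
\]
Taking $\bd=\zero$ gives $\|\bx^*\|\le R_0+2\le6\nu^{3/2}$ and $-U\le F^*\le-U+1$. Maximizing $(\blam^*)\tran\bd$ over $\bd$ gives $\|\blam^*\|\le1+\sqrt\nu\le2\sqrt\nu$.

The two optimal values differ by at least $\frac52\nu-1\ge2\nu$, while $F$ is the same in both instances. Hence the output $\hat\bx$ satisfies $|F(\hat\bx)-F^*|\ge\nu$ for one of them. By Lemma~\ref{lm:duality} with $\Lambda=4\sqrt\nu$, it is not an $\epsilon$-solution of that instance for any $\epsilon<\nu$.

\emph{Step 3: the constants.} We have $\|\nabla F\|\le2$ and $L_0=\kappa$. Idle constraints are separable, so $L_j=0$ for them. There are at most $\nu$ linked constraints, and each has $L_j\le\ell$. Thus $L_0+\Lambda\|(L_j)_j\|\le\kappa+4\nu\ell\le2\kappa$.

By part (3) of Lemma~\ref{lm:mask}, the Jacobian of $\bG$ is a sum of three matrices. One comes from the terms $-x_j$, and one has entries only in the positions $(i_t,i_{t-1})$. Each of these has norm at most $1$. The third consists of blocks with rows $I_{t+1}$ and columns $I_t$, $1\le t\le T$, and every row of such a block has norm at most $C/\sqrt{|I_t|}$. Different blocks share no rows or columns. So the Jacobian has norm at most
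\[
2+C\max_{1\le t\le T}\sqrt{|I_{t+1}|/|I_t|}.
\]

\emph{Step 4: proof of (1).} Take $|I_t|=Q^{\nu-t}$ for $1\le t\le T$, so that the Jacobian has norm at most $3$. For the prescribed $R,\beta,\Lambda$, let $a=R/(6\nu^{3/2})$ and $c=\Lambda\beta/(12\sqrt\nu)$. Replace $F$, $\bG$ and $\X$ by $caF(\bx/a)$, $\frac\beta3a\bG(\bx/a)$ and $a\X$. Now $\|\bx^*\|\le R$, the Jacobian has norm at most $\beta$, and $\|\nabla F\|\le2c\le\Lambda\beta$. The multiplier and the weight are scaled by $3c/\beta=\Lambda/(4\sqrt\nu)$, so the weight becomes $\Lambda$ and $\|\blam^*\|\le\Lambda/2$. The aggregate smoothness constant is at most $2\kappa c/a$, which is below $L$ for small $\kappa$. The error $\nu$ becomes $ca\nu=\Lambda\beta R/(72\nu)$.

\emph{Step 5: proof of (2).} Take $|I_t|=Q$ for $1\le t\le T$ and $\kappa=1/(72\nu^3)$. Set $R=6\nu^{3/2}$, $M=2$, $\beta=2+C$, $\Lambda=4\sqrt\nu$ and $L=2\kappa=1/R^2$. These constants and $n=m=TQ+1$ are at most $T^{O(1)}$, and $\epsilon=1<\nu$. Theorem~\ref{thm:main} applies with $K=3$, $\omega=0.01$ and $Z=T^{O(1)}$.
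\end{proof}

\section{Conclusion}
This paper shows that the splitting of a constrained composite convex program need not be known. A randomized method that sees only values and subgradients of the complete functions needs $\tilde O(1/\sqrt\epsilon)$ queries, which is the count for smooth unconstrained problems up to logarithms. Over a box, a deterministic parallel method attains this rate when there are no functional constraints. With functional constraints, the $1/\epsilon$ rate of \cite{YN17b} can be attained deterministically without the splitting, up to a logarithm, and no deterministic guarantee that is independent of $n$ and $m$ has a better order. These results concern query counts and coordinatewise separability. The exact logarithmic factors, the arithmetic cost of the subproblems \eqref{eq:refine}, and separability across larger blocks are left open.

\begin{thebibliography}{99}
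\bibitem{AKPS19} D. Adil, R. Kyng, R. Peng, and S. Sachdeva, \emph{Iterative refinement for $\ell_p$-norm regression}, in Proc. SODA, 2019.
\bibitem{BBGT10} A. Beck, A. Ben-Tal, N. Guttmann-Beck, and L. Tetruashvili, \emph{The CoMirror algorithm for solving nonsmooth constrained convex problems}, Oper. Res. Lett., 38 (2010).
\bibitem{BT09} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009).
\bibitem{BKS07} C. Bekas, E. Kokiopoulou, and Y. Saad, \emph{An estimator for the diagonal of a matrix}, Appl. Numer. Math., 57 (2007).
\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{DG20} J. Diakonikolas and C. Guzm\'an, \emph{Lower bounds for parallel and randomized convex optimization}, J. Mach. Learn. Res., 21 (2020).
\bibitem{Gul92} O. G\"uler, \emph{New proximal point algorithms for convex minimization}, SIAM J. Optim., 2 (1992).
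\bibitem{HS90} D. S. Hochbaum and J. G. Shanthikumar, \emph{Convex separable optimization is not much harder than linear optimization}, J. ACM, 37 (1990).
\bibitem{Lan16} G. Lan, \emph{Gradient sliding for composite optimization}, Math. Program., 159 (2016).
\bibitem{LMH15} H. Lin, J. Mairal, and Z. Harchaoui, \emph{A universal catalyst for first-order optimization}, in Proc. NIPS, 2015.
\bibitem{LZ26a} Z. Lin and Z. Zhang, \emph{Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization}, arXiv:2601.14680, 2026.
\bibitem{LZ26b} Z. Lin and Z. Zhang, \emph{Accelerated prox-level methods for unknown piecewise-smooth optimization II: Function-constrained optimization}, arXiv:2609.03251, 2026.
\bibitem{NO09} A. Nedi\'c and A. Ozdaglar, \emph{Subgradient methods for saddle-point problems}, J. Optim. Theory Appl., 142 (2009).
\bibitem{NY83} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
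\bibitem{Nes04} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{Nes05} Y. Nesterov, \emph{Smooth minimization of non-smooth functions}, Math. Program., 103 (2005).
\bibitem{Nes13} Y. Nesterov, \emph{Gradient methods for minimizing composite functions}, Math. Program., 140 (2013).
\bibitem{OX21} Y. Ouyang and Y. Xu, \emph{Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Math. Program., 185 (2021).
\bibitem{RB93} M. Riedmiller and H. Braun, \emph{A direct adaptive method for faster backpropagation learning: The RPROP algorithm}, in Proc. IEEE Int. Conf. Neural Networks, 1993.
\bibitem{SLB11} M. Schmidt, N. Le Roux, and F. Bach, \emph{Convergence rates of inexact proximal-gradient methods for convex optimization}, in Proc. NIPS, 2011.
\bibitem{THG17} A. B. Taylor, J. M. Hendrickx, and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017).
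\bibitem{Xu22} Y. Xu, \emph{First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems}, arXiv:2010.02282, 2020.
\bibitem{YN17b} H. Yu and M. J. Neely, \emph{A primal-dual parallel method with $O(1/\epsilon)$ convergence for constrained composite convex programs}, arXiv:1708.00322, 2017.
\bibitem{YN17a} H. Yu and M. J. Neely, \emph{A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs}, SIAM J. Optim., 27 (2017).
\bibitem{ZL22} Z. Zhang and G. Lan, \emph{Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization}, arXiv:2210.05807, 2022.
\bibitem{ZYRCS25} A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova, and S. U. Stich, \emph{Decoupled SGDA for games with intermittent strategy communication}, in Proc. ICML, 2025.
\end{thebibliography}

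\end{document}
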